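\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bdf}{\boldsymbol{f}}
\newcommand{\oi}{{\bar\imath}}

\title{The Incentive Ratio of Randomized Envy-free Cake Cutting\\ with Connected Pieces Is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mechanisms that divide an entire cake among $n$ strategic agents and give each agent one interval.
Bei, Tao, Wu and Yang showed that a deterministic envy-free mechanism of this kind has incentive ratio $\Theta(n)$.
Their argument breaks down once the mechanism may toss a coin, and without connectivity, randomization is known to make envy-freeness compatible with truthfulness.

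We prove that the incentive ratio remains $\Theta(n)$ for every randomized mechanism whose outcomes are all connected and envy-free.
This holds even for piecewise uniform valuations, and even if envy up to a factor of $1.01$ is tolerated.

The tolerance cannot be raised to $3$.
For each fixed $c\in\{3,7,15,\ldots\}$, we show that there is a randomized connected mechanism with envy ratio $c$ and incentive ratio $O(n^{1/2+1/(2c)})$.

Finally, we show that the deterministic Partial Allocation mechanism has incentive ratio exactly $e^{1/e}$ in cake cutting, which answers a question of Bei et al.
\end{abstract}

\section{Introduction}

Cake cutting models the division of a heterogeneous resource, such as land or time on a shared machine, among $n$ agents with different preferences.
An allocation is \emph{envy-free} if no agent prefers the share of another to her own.
In many applications a share is useful only if it is in one piece.
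A classical theorem guarantees that both requirements can be met: the cake can always be divided without envy into $n$ intervals \cite{Str80,Woo80,Su99}.

Preferences are usually private, and agents may misreport them.
No deterministic mechanism is both truthful and proportional for piecewise constant valuations \cite{BST23}, so it is natural to ask how much a lie can gain.
The \emph{incentive ratio} \cite{CDZ11} is the largest factor by which an agent can increase her utility by misreporting.
Bei, Tao, Wu and Yang \cite{BTWY} showed that the Maximum Nash Welfare mechanism, which is envy-free, has incentive ratio $2$ in cake cutting.
They also showed that with connected pieces, envy-freeness forces an incentive ratio of $\Theta(n)$.

Randomization is the standard remedy for such impossibilities.
Without connectivity, a mechanism can be truthful in expectation and envy-free in every outcome \cite{MT10,CLPP13}.
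Randomization also makes the Partial Allocation (PA) mechanism of Cole, Gkatzelis and Goel \cite{CGG13} truthful in cake cutting \cite{BTWY}.

The connected lower bound of \cite{BTWY} looks vulnerable in the same way.
Its instance has two agents, each of whom can obtain a valuable piece by lying, although no envy-free allocation gives valuable pieces to both.
A deterministic mechanism must disappoint one of them.
However, both manipulated outcomes are envy-free for the true profile, so a fair coin between them gives each agent half of what her lie obtains.
This leads to the question of this paper:
\emph{can randomization give connected envy-free cake cutting a sublinear incentive ratio?}

\subsection{Our Results}

The answer is no.
Our main result (Theorem~\ref{thm:main}) is that every randomized mechanism that always returns a connected envy-free division of the whole cake has incentive ratio $\Theta(n)$.
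The lower bound uses only piecewise uniform valuations, and it survives if an agent may value another piece up to $1.01$ times her own.
It thus extends the bound of \cite{BTWY} to randomized mechanisms, to approximate envy-freeness, and to a smaller domain.
On that domain, a deterministic truthful envy-free mechanism exists if pieces may be disconnected \cite{CLPP13}.

Setting more agents in competition at the true profile would not prove this.
Every profile has a lottery over connected envy-free allocations that gives each agent a $1/(4\sqrt n)$ fraction of her best envy-free value (Corollary~\ref{cor:lottery}).
We therefore let two agents compete at the \emph{misreported} profile.
There, every outcome treats one of them well, while either agent's truthful report makes \emph{every} admissible outcome bad for her.

We then show that the linear bound needs a small envy ratio.
For each fixed $c=2^{k+1}-1$ with $k\ge1$, some randomized connected mechanism has envy ratio $c$ and incentive ratio $O(n^{1/2+1/(2c)})$ (Theorem~\ref{thm:upper}).
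In particular, envy ratio $3$ allows $O(n^{2/3})$.
We make no claim about the running time of these mechanisms.

Finally, we determine how much randomization helps the PA mechanism, whose pieces need not be connected.
Bei et al.\ placed the incentive ratio of its deterministic version in $[e^{1/e},e]$ and asked for tighter bounds.
We show that it equals $e^{1/e}$ (Theorem~\ref{thm:pa}).

\subsection{Related Work}

Deterministic truthful mechanisms with connected pieces are ruled out under envy-freeness \cite{BCH17,BHS20} and under approximate proportionality \cite{ML17}.
Menon and Larson \cite{ML17} also bound the additive gain from lying for two agents.
The closest earlier result is \cite[Theorem 6.2]{BTWY}, discussed above.
We know of no earlier lower bound that grows with $n$ for randomized connected envy-free mechanisms.

Our construction forces cuts by means of blocks that would cause envy if left whole.
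This device appears in \cite{BTWY} and in the hardness proofs of Goldberg, Hollender and Suksompong \cite{GHS20}.
Instances whose envy-free allocations are tightly constrained also underlie query lower bounds, from Stromquist \cite{Str08} to Mackenzie and Suzuki \cite{MS26}.

The secretive-agent theorem \cite{Woo80,AFP18} says that one partition into intervals can be assigned without envy whatever the preferences of one designated agent are.
So a single report cannot force a change of partition.
We do not use this theorem, but it explains why our construction has two manipulators.

Connected allocations with constant envy ratio were studied algorithmically in \cite{ABKR19}.
The cut counting in Lemma~\ref{lem:lottery} is in the spirit of the price-of-fairness bounds of Aumann and Dombb \cite{AD15}.

\section{Preliminaries}

The cake is a closed interval, whose length does not matter.
Each of $n\ge2$ agents $i$ has a nonnegative piecewise constant density $f_i$ with positive integral, and values a set $S$ at $v_i(S)=\int_S f_i$.
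A density is \emph{piecewise uniform} if it takes only the values $0$ and $1$.
A \emph{profile} is a tuple $\bdf=(f_1,\ldots,f_n)$.

Except in Section~\ref{sec:pa}, an \emph{allocation} $A=(A_1,\ldots,A_n)$ divides the whole cake into $n$ intervals, called \emph{pieces}.
For $c\ge1$, agent $i$ has \emph{envy ratio} at most $c$ if $v_i(A_j)\le c\,v_i(A_i)$ for all $j$.
The allocation is \emph{$c$-envy-free} if this holds for all agents, and \emph{envy-free} if $c=1$.
Every profile has an envy-free allocation \cite{Str80,Woo80}.
In a $c$-envy-free allocation, each agent gets at least a $1/(cn)$ fraction of her total value, and in particular a positive value.

A \emph{connected mechanism} $M$ maps each profile to a random allocation.
It is \emph{$c$-envy-free} if its outcome is $c$-envy-free for the reported profile with probability one.
It would be too weak to ask for envy-freeness only in expectation, since giving the whole cake to a random agent achieves that truthfully.

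\begin{definition}[Incentive Ratio]
The \emph{incentive ratio} of a mechanism $M$ for $n$ agents is
\[
\sup_{\bdf,\,i,\,f_i'}\ \frac{\E[v_i(M_i(f_i',\bdf_{-i}))]}{\E[v_i(M_i(\bdf))]},
\]
where $v_i$ is the valuation given by the true density $f_i$.
\end{definition}

By the observation above, every $c$-envy-free connected mechanism has incentive ratio at most $cn$.

\section{The Lower Bound for Randomized Mechanisms}

\begin{theorem}\label{thm:main}
For $n\ge32000$, every randomized $1.01$-envy-free connected mechanism has incentive ratio at least $0.09\lfloor n/32000\rfloor$, even if all true and reported densities are piecewise uniform.
For $c$-envy-free mechanisms with $c<1.01$, the same bound also holds if all densities are instead required to be strictly positive.
\end{theorem}

With strictly positive densities no part of the cake is worthless.
So the second statement also covers mechanisms that may discard parts that nobody values.

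We first outline the construction.
Each end of the cake carries a \emph{wing} that acts as a switch.
The position of its first cut determines which of two groups supplies $\Theta(n)$ of the agents who receive pieces in that wing.
The other members of a group share a common \emph{pool}.
If pool $i$ is crowded, some members of group $i$, the \emph{guards}, insist that the region wanted by a manipulator $p_i$ be cut finely.
The two pools cannot both be crowded, so when both manipulators lie, one of them gets a valuable piece.
When $p_i$ tells the truth, she sets both switches so that pool $i$ is crowded.

\subsection{The Instance}

Throughout this section, let
\[
c=1.01,\qquad m=\lfloor n/32\rfloor,\qquad s=\lfloor m/1000\rfloor=\lfloor n/32000\rfloor .
\]
For $i\in\{1,2\}$, write $\oi=3-i$.
The agents form four \emph{groups}, of sizes $K_1=K_2=K_3=8m$ and $K_4=n-24m\ge8m$.

\paragraph{The cake}
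From left to right, the cake consists of
\[
\text{wing }1,\quad P_3,\quad P_1,\quad P_2,\quad P_4,\quad \text{wing }2 .
\]
The \emph{pool} $P_t$ has length $K_t+2$.
The wings are mirror images of each other.
Within a wing, the words ``before'', ``after'', ``starts'' and ``ends'' refer to the direction from the end of the cake towards the pools.
In this direction, each wing consists of the blocks
\[
L_0,\ G,\ L_1,\ R_0,\ L_2,\ R_1,\ \ldots,\ L_{4m},\ R_{4m-1},\ R_{4m},\ F,\ Z,\ I,\ Z',\ Q,\ J,\ Q' .
\]
We write $G_i,F_i,Z_i,I_i,Z_i',Q_i,J_i,Q_i'$ for the corresponding blocks of wing $i$.
The lengths are as follows.
\begin{itemize}
\item $G$ has length $1.6$, and $F$ has length $1.8$.
\item Each of $L_j,R_j,Z,Z',Q,Q'$ has length $0.9$.
\item $I$ consists of $s$ repetitions of a \emph{crumb} of length $1/s$ followed by a \emph{post} of length $1.03$. The block $J$ consists of $2s$ such repetitions.
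\end{itemize}
We call $L_j\cup R_j$ \emph{link $j$}.
In wing $i$, link $j$ has \emph{type} $\oi$, $i$, $3$ or $4$ when $j\equiv1$, $2$, $3$ or $0\pmod 4$, respectively.
The block $F_i$ has type $\oi$.

\paragraph{The agents}
Each agent has density $1$ on the set she values and $0$ elsewhere.
For each wing $i$, there are $3s$ \emph{guards} in group $i$, one for each post of the wing, and three \emph{special} agents $p_i,q_i,z_i$ in group $\oi$.
All other agents are \emph{ordinary}.
In the profile $\bdf^0$, every agent values the pool of her group and the following further sets.

\begin{center}
\begin{tabular}{ll}
\toprule
Agent & Valued sets besides her pool\\
\midrule
ordinary, in group $t$ & all links and $F$-blocks of type $t$\\
guard & her own post\\
$q_i$ & $G_i$, and her \emph{home} $Q_i\cup Q_i'$\\
$z_i$ & an interval of length $1.25$ in $G_\oi$, and her \emph{home} $Z_i\cup Z_i'$\\
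$p_i$ & $G_\oi$, and her \emph{home}: the second half of $F_i$ and the crumbs in $I_i$\\
\bottomrule
\end{tabular}
\end{center}

The last row is the \emph{misreport} of $p_i$.
Her \emph{true} density values only the crumbs in $I_i\cup J_i$, and for that density we call this set her home.
So she truly values $I_i$ at $1$ and $J_i$ at $2$.
The profile $\bdf^i$ is obtained from $\bdf^0$ by giving $p_i$ her true density.

\subsection{The Structure of Approximately Envy-free Allocations}

Fix a $c$-envy-free allocation for any of $\bdf^0,\bdf^1,\bdf^2$.
Values refer to that profile, and ``meets'' means ``intersects in positive length''.
Let $w_t$ be the largest length of the intersection of a piece with $P_t$.

\begin{lemma}\label{lem:pool}
For each $t$, we have $1\le w_t<1.47$.
Every agent who values $P_t$ gets at least $w_t/c>0.99$.
No piece is worth more than $cw_t<1.5$ to an ordinary agent of group $t$.
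\end{lemma}

\begin{proof}
A piece inside $P_t$ belongs to group $t$, since its owner has positive value.
At most two other pieces meet $P_t$.
As $P_t$ has length $K_t+2$, we get $w_t\ge1$.
The second claim now follows from $c$-envy-freeness.

Group $t$ has at least $K_t-3s-3$ ordinary agents.
They all value the same set, which consists of $P_t$ and blocks of total length at most $3.6(m+1)$.
Each gets at least $w_t/c$.
Using $K_t\ge8m$ and $m\ge1000s\ge1000$, we obtain
\[
w_t\le c\cdot\frac{K_t+2+3.6(m+1)}{K_t-3s-3}\le1.01\cdot\frac{11.606}{7.994}<1.47 .
\]
At most $2+3.6(m+1)/0.99<4m$ of these agents have a piece that is not inside $P_t$.
So one of them has a piece inside $P_t$, worth at most $w_t$.
The last claim follows from her envy ratio.
\end{proof}

By Lemma~\ref{lem:pool}, \emph{no piece contains a link, an $F$-block or a pool}.

The set that an agent values splits into \emph{sites}: her pool, a single link, an $F$-block, her post, her part of a $G$-block, or her home.
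Between any two sites of the same agent lies a whole link, $F$-block or pool.
Indeed, link $j+2$ lies between links $j$ and $j+4$, link $4m-1$ lies between link $4m-3$ and $F$, and the remaining cases are immediate from the layout.
Hence the piece of an agent meets exactly one of her sites, and we say that she \emph{uses} that site.

Every agent other than a truthful $p_i$ gets more than $0.99$.
This gives the following facts.
\begin{itemize}
\item The piece of an agent who uses link $j$ meets both $L_j$ and $R_j$.
\item If $z_i$ uses her home, her piece contains $I_i$. If $q_i$ uses her home, her piece contains $J_i$.
\end{itemize}
Also, an agent who uses $P_t$ gets at most $w_t<1.47$.

The next lemma describes the switch.
Let $B_{i,0},B_{i,1},\ldots$ be the pieces in order, counted from the end of the cake at which wing $i$ lies.

\begin{lemma}\label{lem:chain}
The following hold in wing $i$.
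\begin{enumerate}
\item The owner of $B_{i,0}$ uses $G_i$ or link $0$, and no other agent uses $G_i$.
\item For $1\le k\le2m$, the owner of $B_{i,k}$ uses link $2k-1$ or link $2k$.
If $B_{i,0}$ does not contain $G_i$, it is link $2k-1$ for every $k$.
If nobody uses $G_i$, it is link $2k$ for every $k$.
\item The piece $B_{i,2m+1}$ belongs to an ordinary agent of group $\oi$ and ends inside $F_i$.
The length $\varphi_i$ of its intersection with $F_i$ satisfies $w_\oi/c\le\varphi_i\le cw_\oi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $B_k$ for $B_{i,k}$.
Since $B_0$ does not contain link $0$, it ends before the end of $R_0$.
Its owner gets more than $0.99$, so she uses $G_i$ or link $0$.
In either case $B_0$ contains $L_0$ and leaves less than $0.61$ of $G_i$.
This proves item 1.

We show by induction that $B_k$ contains $L_{2k}$ and ends before the end of $R_{2k}$.
Suppose that this holds for $k-1$.
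Then $B_k$ starts after $L_{2k-2}$ and before $L_{2k}$.
It does not contain link $2k$, so it ends before the end of $R_{2k}$.
Its owner must therefore use some link $j$.
Since $B_k$ meets $L_j$, we have $j\ge2k-1$, and since it meets $R_j$, we have $j\le2k$.
Both $R_{2k-1}$ and $R_{2k}$ come after $L_{2k}$, so $B_k$ contains $L_{2k}$.

If $B_0$ does not contain $G_i$, then $B_1$ starts before $L_1$.
Whenever $B_k$ starts before $L_{2k-1}$, it must end before the end of $R_{2k-1}$.
Its owner then uses link $2k-1$, and the next piece starts before $L_{2k+1}$ if $k<2m$.

If nobody uses $G_i$, then $B_0$ meets $R_0$.
Whenever $B_{k-1}$ meets $R_{2k-2}$, the piece $B_k$ misses $L_{2k-1}$.
Its owner then uses link $2k$, and $B_k$ meets $R_{2k}$.
This proves item 2.

Finally, $B_{2m+1}$ starts after $L_{4m}$ and before $F_i$, and it does not contain $F_i$.
Its owner cannot use a link, and $p_i$ values at most $0.9$ of $F_i$.
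So the owner is an ordinary agent who uses $F_i$.
The bounds on $\varphi_i$ follow from Lemma~\ref{lem:pool}.
\end{proof}

The part of $F_i$ after $B_{i,2m+1}$ has length $1.8-\varphi_i<0.81$.
So it lies in the second half of $F_i$, and no further ordinary agent uses $F_i$.

For $t\in\{1,2\}$, let $N_t$ be the number of agents who use a link of type $t$.
By Lemma~\ref{lem:chain}, these links are used exactly by the owners of the pieces $B_{i,k}$ with odd $k<2m$.
There are $m$ such pieces in each wing, so
\begin{equation}\label{eq:sum}
N_1+N_2=2m .
\end{equation}
In wing $i$, all $m$ owners belong to group $\oi$ if $B_{i,0}$ does not contain $G_i$.
All of them belong to group $i$ if nobody uses $G_i$.

\begin{lemma}\label{lem:levels}
For $t\in\{1,2\}$,
\begin{align*}
N_t=0&\ \Rightarrow\ w_t<1.012, & N_t\ge m/3&\ \Rightarrow\ w_t>1.043,\\
N_t\le m&\ \Rightarrow\ w_t<1.157, & N_t\ge5m/3&\ \Rightarrow\ w_t>1.263 .
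\end{align*}
\end{lemma}

\begin{proof}
At most $8m-N_t+2$ pieces meet $P_t$.
Of the $8m-3s-3$ ordinary agents of group $t$, exactly $N_t$ use links and one uses an $F$-block.
So at least $8m-N_t-3s-6$ of them have pieces inside $P_t$, each of length at least $w_t/c$.
Hence
\[
\frac{8m+2}{8m+2-N_t}\le w_t\le\frac{c\,(8m+2)}{8m-N_t-3s-6}.
\]
Since $2\le0.002m$ and $3s+6\le0.009m$, setting $x=N_t/m$ gives
\[
\frac{8.002}{8.002-x}\le w_t\le\frac{1.01\cdot8.002}{7.991-x}.
\]
The four claims follow by substituting $x=0,\,1/3,\,1,\,5/3$.
\end{proof}

\begin{lemma}\label{lem:inner}
Suppose that $N_i\ge m/3$.
A piece that lies in wing $i$ after $B_{i,2m+1}$ belongs to $p_i$, $q_i$ or $z_i$, and its owner uses her home.
\end{lemma}

\begin{proof}
The only other agents who value anything in this region are ordinary agents and the guards of wing $i$.
An ordinary agent would get less than $0.81$.
A guard would get at most $1.03$, but she needs $w_i/c>1.043/1.01>1.03$.
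\end{proof}

\subsection{Misreporting and Truth-telling}

Let $C_i=B_{i,2m+2}$ and $C_i'=B_{i,2m+3}$.
The piece $C_i$ starts inside $F_i$.
We first show that the misreport pays off whenever pool $i$ is not crowded.

\begin{lemma}\label{lem:lie}
Suppose that $p_i$ misreports and $N_i\ge m$.
Then $C_i$ belongs to $p_i$ and contains more than $0.18$ of the total length of the crumbs in $I_i$.
Moreover, $q_i$ does not use $G_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum} we have $N_\oi\le m$, so $\varphi_i\le cw_\oi<1.17$.

Suppose that $C_i$ does not belong to $p_i$.
By Lemma~\ref{lem:inner}, it extends beyond the wing, or it belongs to $z_i$ or $q_i$, who uses her home.
In each case it contains $I_i$.
It is therefore worth $(1.8-\varphi_i)+1>1.63$ to $p_i$.
Her own piece misses her home, so it is worth at most $1.6$.
This is impossible, since $1.6c=1.616$.

So $p_i$ owns $C_i$.
She gets more than $0.99$, of which less than $0.81$ comes from $F_i$.
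The rest comes from the crumbs, which proves the first claim.

Since the piece of $p_i$ meets $I_i$, agent $z_i$ does not use her home, and she gets less than $1.47$.
No piece can then be worth $1.8$ to her, so $C_i$ ends before the end of $Z_i'$.
By Lemma~\ref{lem:inner}, either $q_i$ owns $C_i'$ and uses her home, or $C_i'$ extends beyond the wing.
In the second case, $C_i'$ is worth at least $1.8>1.6c$ to $q_i$.
In neither case does she use $G_i$.
\end{proof}

Next we show that a truthful report makes every outcome bad.

\begin{lemma}\label{lem:truth}
In every $c$-envy-free allocation for $\bdf^i$, agent $p_i$ gets at most $1/s$.
\end{lemma}

\begin{proof}
The wings play symmetric roles, so we take $i=1$.
Thus $p_1$ is truthful and $p_2$ misreports.
No piece of another agent contains $J_1$, because $p_1$ would value that piece at least $2$ and her own at most $1$.
In particular, $q_1$ does not use her home.

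\paragraph{Step 1: $B_{1,0}$ does not contain $G_1$}
Suppose that it does.
Both $q_1$ and $p_2$ value $G_1$ at $1.6$, so each gets at least $1.6/c>1.584$, and neither uses a pool.
Hence $q_1$ uses $G_1$, and $p_2$ uses her home.
The value of $p_2$ is at most $(1.8-\varphi_2)+1$.
It follows that $\varphi_2<1.216$, and so $w_1\le c\varphi_2<1.23$.

The piece of $p_2$ meets $I_2$, so $z_2$ does not use her home.
She does not use $G_1$ either, because $q_1$ does.
So $z_2$ uses $P_1$ and gets less than $1.23$.
But she values $B_{1,0}$ at $1.25>1.23c$, a contradiction.

Consequently, wing $1$ contributes $m$ to $N_2$, and $N_2\ge m$.

\paragraph{Step 2: nobody uses $G_2$}
As $p_1$ is truthful, only $q_2$ and $z_1$ value $G_2$.
Since $N_2\ge m$, Lemma~\ref{lem:lie} rules out $q_2$.

Suppose that $z_1$ uses $G_2$.
She gets at most $1.25$, so $w_2\le1.25c=1.2625$.
Lemma~\ref{lem:levels} gives $N_2<5m/3$.
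Thus $N_1>m/3$, and Lemma~\ref{lem:inner} applies to wing $1$.

No piece is worth $1.8$ to $z_1$, so $C_1$ ends before the end of $Z_1'$.
Neither $z_1$ nor $q_1$ uses her home, so $C_1$ belongs to $p_1$.
By the same lemma, $C_1'$ cannot lie within the wing.
Hence $C_1'$ contains $J_1$, a contradiction.

Consequently, wing $2$ also contributes $m$ to $N_2$.
So $N_1=0$ and $w_1<1.012$.

\paragraph{Step 3: the piece of $p_1$ contains no post of wing $1$}
Otherwise, the guard of that post uses $P_1$ and gets less than $1.012$.
She values the piece of $p_1$ at $1.03>1.012c$, a contradiction.

Any two crumbs are separated by a post.
So the piece of $p_1$ meets only one of her crumbs, and is worth at most $1/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the mechanism on $\bdf^0$.
By \eqref{eq:sum}, there is an $i\in\{1,2\}$ such that $N_i\ge m$ with probability at least $1/2$.
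Take $\bdf^i$ as the true profile.
If $p_i$ is truthful, her expected utility is at most $1/s$ by Lemma~\ref{lem:truth}.
If she misreports, the mechanism sees $\bdf^0$, and her expected true utility is at least $0.09$ by Lemma~\ref{lem:lie}.
So the incentive ratio is at least $0.09s$.

For the second statement, let the mechanism be $c'$-envy-free with $c'<1.01$.
Add $\eta>0$ to all densities in the three profiles.
This changes each value by at most $\eta\ell$, where $\ell$ is the length of the cake.
In a $c'$-envy-free allocation, each agent gets at least a $1/(c'n)$ fraction of her total value.
So for small $\eta$, every outcome on a perturbed profile is $1.01$-envy-free for the unperturbed one.
The lemmas above then give an incentive ratio of at least $0.09/(1/s+\eta\ell)$, and we let $\eta\to0$.
\end{proof}

\section{Larger Envy Ratios}

We now show that Theorem~\ref{thm:main} fails if $1.01$ is replaced by $3$.

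\begin{theorem}\label{thm:upper}
Let $k\ge1$ be an integer and $c=2^{k+1}-1$.
There is a randomized $c$-envy-free connected mechanism with incentive ratio at most $(8k^2c+2)\,n^{1/2+1/(2c)}$.
\end{theorem}

The proof uses two lemmas.
The first turns a manipulated outcome into an allocation that is approximately envy-free for the true profile.

\begin{lemma}\label{lem:repair}
Let $a\ge1$, and let $X$ be an allocation in which every agent other than $p$ has envy ratio at most $a$.
Then there is a $(2a+1)$-envy-free allocation $Y$ with $v_p(Y_p)\ge v_p(X_p)/2$.
\end{lemma}

\begin{proof}
Let $X_q$ be a piece that $p$ values most.
If $v_p(X_p)\ge v_p(X_q)/3$, take $Y=X$.
Otherwise $q\ne p$.
If $v_q(X_p)\ge v_q(X_q)/2$, swap the two pieces.
Then $p$ has a favorite piece, and $q$ has envy ratio at most $2a$.

In the remaining case, cut $X_q$ into two intervals of equal value to $q$.
Give $p$ the one she prefers and give $q$ the other.
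Then attach $X_p$ to an adjacent piece.
Every new piece is contained in the union of $X_p$ and one old piece.
So the envy ratio is at most $(4/3)/(1/2)<3$ for $p$, at most $(a+1/2)/(1/2)=2a+1$ for $q$, and at most $2a$ for everyone else.
Agent $p$ gets at least $v_p(X_q)/2\ge v_p(X_p)/2$.
\end{proof}

The second lemma gives all agents a share of their favorite outcomes at once.

\begin{lemma}\label{lem:lottery}
Let $Y^0$ be envy-free, let $Y^1,\ldots,Y^n$ be $a$-envy-free, and put $b_i=v_i(Y^i_i)$.
For each $\varepsilon\in(0,1]$, there is a lottery $\Lambda$ over $Y^1,\ldots,Y^n$ such that, for all $i$,
\[
v_i(Y^0_i)+\varepsilon\,\E_{Y\sim\Lambda}[v_i(Y_i)]\ \ge\ \frac{b_i}{2a}\sqrt{\frac\varepsilon n}.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find, for each probability vector $\lambda$ on the agents, an index $j$ with
\[
\sum_i\lambda_i\,\frac{v_i(Y^0_i)+\varepsilon v_i(Y^j_i)}{b_i}\ \ge\ \frac1{2a}\sqrt{\frac\varepsilon n}.
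\]
Let $d=1/\sqrt{\varepsilon n}$.
Define the \emph{depth} of a point $x$ as the sum of $\lambda_i$ over the agents $i$ with $x\in Y^i_i$.

Suppose first that all depths are at most $d$.
Let $h_i$ be the number of cuts of $Y^0$ in $Y^i_i$.
Then $\sum_i\lambda_ih_i\le nd$.
The interval $Y^i_i$ is covered by $h_i+1$ pieces of $Y^0$, so $v_i(Y^0_i)\ge b_i/(h_i+1)$.
By Jensen's inequality and $nd\ge1$, the displayed sum is at least $1/(1+nd)\ge\frac12\sqrt{\varepsilon/n}$ for any $j$.

Now suppose that some point $x$ has depth more than $d$.
Among the intervals $Y^i_i$ that contain $x$, let $Y^l_l$ reach farthest left and $Y^r_r$ farthest right.
Their union contains all of these intervals.
So every agent $i$ with $x\in Y^i_i$ satisfies
\[
a\bigl(v_i(Y^l_i)+v_i(Y^r_i)\bigr)\ge v_i(Y^l_l)+v_i(Y^r_r)\ge b_i .
\]
For $j=l$ or $j=r$, the sum is then at least $\varepsilon d/(2a)$, as required.
\end{proof}

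Take $a=\varepsilon=1$, and mix $Y^0$ and $\Lambda$ equally.
This gives the fact mentioned in the introduction.

\begin{corollary}\label{cor:lottery}
Every profile has a lottery over envy-free allocations in which each agent expects at least a $1/(4\sqrt n)$ fraction of the largest value she gets in any envy-free allocation.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $0\le j\le k$, let $c_j=2^{j+1}-1$ and $\varepsilon_j=n^{-(2^j-1)/c}$.
Given the reported profile, the mechanism proceeds as follows.
\begin{enumerate}
\item Choose an envy-free allocation $Y^0$.
\item For each $j\in\{1,\ldots,k\}$ and each agent $i$, choose a $c_j$-envy-free allocation that maximizes the value of $i$, and call this value $b^j_i$. The maximum exists by compactness.
Let $\Lambda_j$ be the lottery that Lemma~\ref{lem:lottery} gives for these $n$ allocations, with $a=c_j$ and $\varepsilon=\varepsilon_j$.
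\item For each $j\ge1$, with probability $\varepsilon_j/(2k)$ output a draw from $\Lambda_j$ (\emph{level $j$}).
With the remaining probability, which is at least $1/2$, output $Y^0$ (\emph{level $0$}).
\end{enumerate}
Every outcome is $c$-envy-free.

Fix the true profile and an agent $p$, and let $u$ be her expected utility when she is truthful.
The numbers $b^j_p$ below refer to the true profile.
By Lemma~\ref{lem:lottery}, $u\ge\frac{b^j_p}{4kc}\sqrt{\varepsilon_j/n}$ for every $j\ge1$.
Level $0$ shows that the whole cake is worth at most $2nu$ to her.

Now let $p$ misreport.
Level $j$ occurs with probability at most $\varepsilon_j$, and there all other agents have envy ratio at most $c_j$.
For $j<k$ we have $2c_j+1=c_{j+1}$, so Lemma~\ref{lem:repair} bounds her true value at level $j$ by $2b^{j+1}_p$.
Her expected utility is therefore at most
\[
u\Bigl(\sum_{j=0}^{k-1}8kc\,\varepsilon_j\sqrt{n/\varepsilon_{j+1}}+2n\varepsilon_k\Bigr).
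\]
Each of $\varepsilon_j\sqrt{n/\varepsilon_{j+1}}$ and $n\varepsilon_k$ equals $n^{1/2+1/(2c)}$, which gives the theorem.
\end{proof}

\section{The Partial Allocation Mechanism}\label{sec:pa}

In this section, bundles are finite unions of intervals, and cake may be discarded.
The PA mechanism \cite{CGG13}, as adapted to cake cutting in \cite{BTWY}, works as follows.
\begin{enumerate}
\item Partition the cake into intervals $X_t$ on which all reported densities are constant.
\item Compute an allocation $A$ that maximizes the product of the reported values.
For each $i$, compute an allocation $A^i$ that does so for the agents other than $i$.
\item Give agent $i$ the rightmost $y_i$ fraction of each $A_i\cap X_t$, where
\[
y_i=\frac{\prod_{j\ne i}v_j(A_j)}{\prod_{j\ne i}v_j(A^i_j)}\in(0,1].
\]
\end{enumerate}

\begin{theorem}\label{thm:pa}
The supremum over $n$ of the incentive ratio of the PA mechanism is $e^{1/e}$.
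\end{theorem}

\begin{proof}
That the supremum is at least $e^{1/e}$ is proved in \cite[Theorem 4.3]{BTWY}.
We prove the upper bound for agent $1$.
Let $D=\prod_{j\ge2}v_j(A^1_j)$, which does not depend on her report.
Her truthful utility is $u=y_1v_1(A_1)=\prod_jv_j(A_j)/D$.
Hence $u\ge\prod_jv_j(Y_j)/D$ for every allocation $Y$.

Suppose that she misreports.
Let $X_t$, $A'$ and $y$ be the resulting intervals, allocation and fraction, and let $S$ be the bundle she receives.
Define an allocation $Y$ by $Y_1=S$ and by giving each agent $j\ge2$ a part of $X_t\setminus S$ of length
\[
y\,|A'_j\cap X_t|+(1-y)\,|A^1_j\cap X_t| .
\]
This is feasible because $|S\cap X_t|=y\,|A'_1\cap X_t|$.
The densities of these agents are constant on each $X_t$.
By the weighted AM--GM inequality,
\[
v_j(Y_j)=y\,v_j(A'_j)+(1-y)\,v_j(A^1_j)\ \ge\ v_j(A'_j)^{y}\,v_j(A^1_j)^{1-y}.
\]
Since $\prod_{j\ge2}v_j(A'_j)=yD$, multiplying over $j\ge2$ gives $\prod_{j\ge2}v_j(Y_j)\ge y^yD$.
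Therefore $u\ge y^y\,v_1(S)\ge e^{-1/e}\,v_1(S)$.
\end{proof}

\section{Discussion and Future Directions}

Randomization lowers the incentive ratio of the PA mechanism from $e^{1/e}$ to $1$.
For connected envy-free divisions of the whole cake, it can save at most a constant factor.
We have not tried to optimize that factor.

The optimal incentive ratio of randomized connected mechanisms is linear for envy ratio $1.01$ and sublinear for envy ratio $3$.
Where the change occurs is open.
We also do not know whether the exponents in Theorem~\ref{thm:upper} are tight, or whether some constant envy ratio allows a polylogarithmic incentive ratio.

Finally, our lower bound relies on both ends of the cake and on every piece having an owner who values it.
It would be interesting to know whether it persists on a circular cake, with one additional cut, or when valuable cake may be discarded subject to proportionality.

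\begin{thebibliography}{BTWY23}

\bibitem[ABKR19]{ABKR19}
E.~R. Arunachaleswaran, S.~Barman, R.~Kumar, and N.~Rathi.
Fair and efficient cake division with connected pieces.
In \emph{WINE}, 2019.

\bibitem[AD15]{AD15}
Y.~Aumann and Y.~Dombb.
The efficiency of fair division with connected pieces.
\emph{ACM Trans. Economics and Comput.}, 3(4), 2015.

\bibitem[AFP+18]{AFP18}
M.~Asada, F.~Frick, V.~Pisharody, M.~Polevy, D.~Stoner, L.~H. Tsang, and Z.~Wellner.
Fair division and generalizations of Sperner- and KKM-type results.
\emph{SIAM J. Discrete Math.}, 32(1), 2018.

\bibitem[BCH+17]{BCH17}
X.~Bei, N.~Chen, G.~Huzhang, B.~Tao, and J.~Wu.
Cake cutting: Envy and truth.
In \emph{IJCAI}, 2017.

\bibitem[BHS20]{BHS20}
X.~Bei, G.~Huzhang, and W.~Suksompong.
Truthful fair division without free disposal.
\emph{Soc. Choice Welf.}, 55(3), 2020.

\bibitem[BST23]{BST23}
X.~Bu, J.~Song, and B.~Tao.
On existence of truthful fair cake cutting mechanisms.
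\emph{Artif. Intell.}, 319, 2023.

\bibitem[BTWY23]{BTWY}
X.~Bei, B.~Tao, J.~Wu, and M.~Yang.
The incentive guarantees behind Nash welfare in divisible resources allocation.
arXiv:2308.08903. Preliminary version in \emph{WINE}, 2023.

\bibitem[CDZ11]{CDZ11}
N.~Chen, X.~Deng, and J.~Zhang.
How profitable are strategic behaviors in a market?
In \emph{ESA}, 2011.

\bibitem[CGG13]{CGG13}
R.~Cole, V.~Gkatzelis, and G.~Goel.
Mechanism design for fair division: Allocating divisible items without payments.
In \emph{EC}, 2013.

\bibitem[CLPP13]{CLPP13}
Y.~Chen, J.~K. Lai, D.~C. Parkes, and A.~D. Procaccia.
Truth, justice, and cake cutting.
\emph{Games Econ. Behav.}, 77(1), 2013.

\bibitem[GHS20]{GHS20}
P.~W. Goldberg, A.~Hollender, and W.~Suksompong.
Contiguous cake cutting: Hardness results and approximation algorithms.
\emph{J. Artif. Intell. Res.}, 69, 2020.

\bibitem[ML17]{ML17}
V.~Menon and K.~Larson.
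Deterministic, strategyproof, and fair cake cutting.
In \emph{IJCAI}, 2017.

\bibitem[MS26]{MS26}
S.~Mackenzie and M.~Suzuki.
Nearly settling the complexity of connected $\varepsilon$-envy-free cake cutting.
arXiv:2611.20890, 2026.

\bibitem[MT10]{MT10}
E.~Mossel and O.~Tamuz.
Truthful fair division.
In \emph{SAGT}, 2010.

\bibitem[Str80]{Str80}
W.~Stromquist.
How to cut a cake fairly.
\emph{Amer. Math. Monthly}, 87(8), 1980.

\bibitem[Str08]{Str08}
W.~Stromquist.
Envy-free cake divisions cannot be found by finite protocols.
\emph{Electron. J. Combin.}, 15, 2008.

\bibitem[Su99]{Su99}
F.~E. Su.
Rental harmony: Sperner's lemma in fair division.
\emph{Amer. Math. Monthly}, 106(10), 1999.

\bibitem[Woo80]{Woo80}
D.~R. Woodall.
Dividing a cake fairly.
\emph{J. Math. Anal. Appl.}, 78(1), 1980.

\end{thebibliography}

\end{document}
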